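# Which Utility Shocks Make Contracts Learnable? Minimax Regret via Radon Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallick, Vora, Grammatico and Mohajerin Esfahani make the principal's utility continuous by adding a random shock $\langle w,\delta(a)\rangle$ to the utility of each action $a$, where $\delta$ is any one-to-one embedding. We ask how the choice of $\delta$ affects the cost of learning a contract. For Gaussian shocks, finitely many actions, $m$ outcomes and an unknown population of agents, the answer is combinatorial. Let $g$ be the size of the smallest affinely dependent set of embedded actions. Put $s=g-1$ if $g$ is even and the Radon partitions of all such sets have the same parity, and $s=g-2$ otherwise. The minimax regret is then $\tilde\Theta\big(T^{(s+m-1)/(2s+m-1)}\big)$. The one exception is the equal-parity case with $m>g$, where our bounds do not meet. In particular, a scalar shock leaves the unrestricted rate $T^{m/(m+1)}$ unchanged. Even for a single agent, the exponent under a scalar shock tends to $m/(m+1)$ as the number of actions grows, so the shock can make learning polynomially slower.

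## 1. Introduction

In the dynamic principal-agent problem, a principal repeatedly offers outcome-contingent payments to agents whose actions she cannot see. Her utility jumps whenever the best response changes. Mallick et al. [1] remove these jumps with a random utility shock. They prove continuity for every one-to-one embedding of the actions, and note that a scalar shock is enough when the actions are finitely many. They then obtain regret $O(\sqrt T(\log T)^{m+1})$ under the further hypothesis that the utility lies in the reproducing kernel Hilbert space (RKHS) of the arcsine kernel. The embedding plays no role in that bound. We ask what the shock achieves by itself: *given the embedding, how fast can a contract be learned?*

Formally, fix $m\ge2$ outcomes, a set $\mathcal A$ of $n\ge2$ actions, and a one-to-one map $\delta:\mathcal A\to\mathbb R^k$. An agent *type* assigns to each action an outcome distribution $p(a)$ and a cost $c(a)\in\mathbb R$. A *population* is a probability distribution over types. In each round the principal posts $x\in\mathcal X=[0,1]^m$. A type and a shock $w\sim\mathcal N(0,I_k)$ are drawn independently, and the agent plays

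$$a^\star=\arg\max_{a\in\mathcal A}\ \big\{\langle x,p(a)\rangle-c(a)+\langle w,\delta(a)\rangle\big\}.$$

The principal observes an outcome $i\sim p(a^\star)$ and earns $v_i-x_i$, where $v\in[0,1]^m$. She knows $v$, $\delta$ and the horizon $T$, but not the population. With $U(x)$ her expected reward and $U^\star=\max_{\mathcal X}U$, her regret is

$$R_T=TU^\star-\mathbb E\sum_{t=1}^TU(x_t).$$

We write $R_T^\star(\delta)$ for the minimax regret, with the worst case taken over $v$ and the population.

### 1.1 Related literature

*Learning contracts.* Online contract design was introduced by Ho et al. [3] and studied without regularity assumptions by Zhu et al. [4]. Ai, Simchi-Levi and Zhong [2] determined its unrestricted minimax rate. Our population model is theirs with the shock of [1] added. Small action sets are treated in [5, 6]. The single-dimensional models of [7, 8] also have a scalar private parameter, but its law is unknown or adversarial, whereas our shock has a known law.

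*Smoothing by perturbation.* Random linear perturbations are used to smooth optimizers in [9] and bilevel programs in [10]. Low-dimensional shocks appear in the pure characteristics demand model [11], and singular Gaussian distribution functions are studied in [12]. Linear dependencies are known to govern the smoothness of box splines [13]. Theorem 3.1 is an analogue of that fact, and its proof borrows the square-free reduction from toric geometry [14].

*Smooth bandits.* For $s$-smooth rewards in dimension $d$, the optimal exponent is $(s+d)/(2s+d)$ [15]. Besov regularity does not improve on the Hölder regularity that it implies [16]. We show that a sign constraint on higher derivatives does improve on it. Our algorithm builds on phased elimination [18], barycentric spanners [19] and adaptive dyadic approximation [20]. Our lower bounds use equal-revenue instances [21], ridge representations [22] and moment matching [23].

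### 1.2 Contributions

(i) **Modeling: Exact smoothness.** We find the first derivative at which the smoothed model becomes singular, and the sign of the singularity (Theorem 3.1).

(ii) **Algorithm: Minimax regret.** We prove a lower bound for every affinely dependent embedding. We give an algorithm that matches it up to logarithms, outside the exceptional case in the abstract (Theorem 4.3). For $m\le4$ there is no exception.

(iii) **Application: The scalar shock.** For a single agent and the embedding proposed in [1], every exponent below $m/(m+1)$ is a lower bound once the number of actions is a large enough constant (Theorem 5.1).

These results do not contradict the regret theorem of [1], which is conditional on RKHS membership. They show that this condition cannot be derived from the shock model, and that it cannot be dropped.

## 2. Principal-Agent Feedback Model

Define the *potential* $V(x)$ as the expected increase in the agent's optimal utility when the contract changes from $0$ to $x\in\mathbb R^m$. The best response is almost surely unique, so $\nabla V(x)$ is the outcome distribution and

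$$U(x)=\langle v-x,\nabla V(x)\rangle. \tag{1}$$

Since $U(x+t\mathbf 1)=U(x)-t$, an optimal contract lies on one of the $m$ *faces* $\{x\in\mathcal X:x_i=0\}$. Each face is a cube of dimension $d=m-1$.

A *circuit* is a minimal set $\mathcal C\subseteq\mathcal A$ whose image under $\delta$ is affinely dependent. It carries a relation

$$\sum_{a\in\mathcal C}\lambda^{\mathcal C}_a=0,\qquad \sum_{a\in\mathcal C}\lambda^{\mathcal C}_a\,\delta(a)=0,$$

which is unique up to scale and has no zero coefficient. The signs of the coefficients form its *Radon partition*. The *girth* $g\ge3$ is the smallest size of a circuit, with $g=\infty$ if there is none.

**Definition 2.1 (Index).** Let $g<\infty$. The embedding is *one-sided* if $g$ is even and $\prod_{a\in\mathcal C}\lambda_a^{\mathcal C}$ has the same sign for all circuits of size $g$. Otherwise it is *two-sided*. Its *index* is $s=g-1$ in the one-sided case and $s=g-2$ in the two-sided case.

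Unless stated otherwise, constants $c,C,M>0$ depend only on $m$ and $\delta$. A tilde hides powers of $\log T$.

### 2.1 State-of-the-art results

For unrestricted agents, the minimax regret is $\tilde\Theta(T^{m/(m+1)})$ [2]. This upper bound applies to our model. The lower bound does not, since it uses a deterministic agent whose number of actions grows with $T$. For one deterministic agent with fixed $n$ and $m$, regret $\tilde O(T^{4/5})$ is achievable [5], and $\tilde O(\sqrt{nT})$ is achievable when $m=2$ [6]. Sharp rates are known for several kernels [17], but like the bound of [1] they assume RKHS membership.

### 2.2 Main technical challenges

The first challenge is that a Gaussian shock need not make $U$ smooth.

**Example 2.2 (Three actions).** Take $v=(1,0)$ and embed three actions at $-1,0,1$. The middle action costs $1/2$ and yields outcome 1. The others are free and yield outcome 2. Then

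$$U(x_1,0)=(1-x_1)\,\mathbb P\big[|w|<x_1-\tfrac12\big].$$

This function is not differentiable at $x_1=1/2$. Hence $U$ lies in the RKHS of no smooth kernel.

The second challenge is that smoothness alone does not determine the regret. Singularities of opposite signs can be combined into a narrow bump that is invisible from outside. Singularities of one sign cannot cancel, so their total mass can be measured. An algorithm must measure it without posting too many poor contracts.

## 3. Main Result I: Exact Smoothness

For $u\in\mathbb R^{\mathcal A}$, let $\Phi(u)=\mathbb E\max_a\{u_a+\langle w,\delta(a)\rangle\}$. Derivatives are taken in the sense of distributions, and $\mathfrak d$ denotes the Dirac mass at zero.

**Theorem 3.1 (First singular derivative).**

(i) All derivatives of $\Phi$ of order $1\le j<g$ are bounded functions.

(ii) If $g<\infty$, there are nonnegative measures $\nu_{\mathcal C}$, indexed by the circuits of size $g$, such that for every $e\in\mathbb R^{\mathcal A}$,

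$$\partial_e^g\Phi=\sum_{\mathcal C}\kappa_{\mathcal C}(e)\,\nu_{\mathcal C}+O(|e|^g),\qquad \kappa_{\mathcal C}(e)=(-1)^{g-1}\frac{\langle e,\lambda^{\mathcal C}\rangle^g}{\prod_{a\in\mathcal C}\lambda_a^{\mathcal C}}.$$

The remainder is a bounded function.

(iii) If $\kappa_{\mathcal C}(e)\neq0$, then $K(t)=\mathbb E\max_{a\in\mathcal C}\{te_a+\langle w,\delta(a)\rangle\}$ satisfies $K^{(g)}=\kappa\mathfrak d+R$. Here $R$ is bounded and $\kappa$ is a nonzero number with the sign of $\kappa_{\mathcal C}(e)$.

*Proof. Part (i).* Let $f$ be a polynomial times the Gaussian density, and define $\Phi_f$ like $\Phi$ but with weight $f$. We prove the claim for all $\Phi_f$ by induction on $j$. The case $j=1$ holds because the maximum is Lipschitz.

First consider square-free derivatives $\partial_S=\prod_{a\in S}\partial_a$. For any $b\in S$,

$$\partial_S\max_a u_a=(-1)^{|S|-1}\prod_{a\in S\setminus b}\mathfrak d(u_a-u_b)\prod_{a\notin S}\mathbf 1[u_a<u_b]. \tag{2}$$

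Thus $|\partial_S\Phi_f|$ is dominated by the image of $|f|\,dw$ under $w\mapsto(\langle w,\delta(b)-\delta(a)\rangle)_{a\in S\setminus b}$, read in the variables $u_a-u_b$. If $S$ is affinely independent, this linear map is onto, so the image has a bounded density.

Next, translation invariance and integration by parts give

$$\sum_a\partial_a\Phi_f=\int f,\qquad \sum_a\delta_i(a)\,\partial_a\Phi_f=-\Phi_{\partial_if}.$$

Let $\mathcal I\subset\mathbb R[X_a:a\in\mathcal A]$ be the ideal generated by $\sum_aX_a$ and the forms $\sum_a\delta_i(a)X_a$. By induction, $H(\partial)\Phi_f$ is bounded for every homogeneous $H\in\mathcal I$ of degree $j\ge2$.

Finally, every monomial of degree $j\le g$ is congruent modulo $\mathcal I$ to a combination of square-free monomials of degree $j$. Indeed, suppose that $X_b^2$ divides it. Its support $S$ then has fewer than $g$ elements, so some affine function equals $1$ at $\delta(b)$ and $0$ on the rest of $\delta(S)$. Hence $X_b$ is congruent to a combination of the $X_a$ with $a\notin S$. Substituting this for one factor $X_b$ enlarges the support, and we repeat. For $j<g$ all the resulting supports are independent, which proves (i).

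*Part (ii).* Apply the reduction to each monomial of $\langle e,X\rangle^g$ to get

$$\langle e,X\rangle^g\equiv\sum_{|S|=g}\alpha_S(e)\prod_{a\in S}X_a \pmod{\mathcal I}.$$

The ideal term and the independent sets $S$ contribute $O(|e|^g)$. Every other $S$ is a circuit $\mathcal C$, and $\nu_{\mathcal C}=(-1)^{g-1}\partial_{\mathcal C}\Phi$ is nonnegative by (2). Now evaluate the congruence at $X=\lambda^{\mathcal C}$, extended by zero. The ideal and all other square-free monomials vanish there, so $\alpha_{\mathcal C}(e)\prod_a\lambda^{\mathcal C}_a=\langle e,\lambda^{\mathcal C}\rangle^g$.

*Part (iii).* Apply (ii) with $\mathcal A=\mathcal C$. Then (2) has no indicator factors, and $\nu_{\mathcal C}$ has a positive continuous density on the hyperplane $\langle u,\lambda^{\mathcal C}\rangle=0$. The line $\mathbb Re$ crosses this hyperplane transversally at $0$. Mollifying, restricting to the line and passing to the limit therefore turns $\nu_{\mathcal C}$ into a positive multiple of $\mathfrak d$. ∎

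Up to constants, $V$ is an average of compositions of $\Phi$ with affine maps whose linear parts are bounded. So $V$ has uniformly bounded derivatives of orders $1,\dots,g-1$. By (1), $U$ has uniformly bounded derivatives up to order

$$r=g-2.$$

In the one-sided case, (ii) also gives a known sign $\varsigma\in\{\pm1\}$ such that

$$\varsigma\,\partial_e^gV\ge-C|e|^g\qquad\text{for all }e. \tag{3}$$

Both statements follow by mollifying $\Phi$ before composing.

## 4. Main Result II: Certified Elimination and Minimax Regret

### 4.1 Certificate design

Identify a face with $[0,1]^d$, with coordinate $z$. On any cube $Q$ of side $\rho$, Taylor's theorem puts $U$ within $C_0\rho^r$ of a polynomial of degree at most $r$. For one-sided embeddings, the data can certify a better error.

By (3), for a large known $M$ the function $W=\varsigma V+M|z|^g$ satisfies $\partial_e^gW\ge0$ for all $e$. We take $M$ so large that the measure $\mu=\Delta^{g/2}W$ dominates Lebesgue measure, where $\Delta$ is the Laplacian. Write $tQ$ for the concentric dilate of $Q$. Let $\chi_Q$ be a rescaled copy of a fixed smooth cutoff, with values in $[0,1]$, equal to $1$ on $2Q$ and supported in $3Q$. Call a dyadic cube *interior* if $3Q$ lies in the face, and for such cubes set

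$$\omega(Q)=\rho^{r+1-d}\int\chi_Q\,d\mu,\qquad \bar\omega(Q)=\rho^{r+1-d}\mu(5Q).$$

For the other dyadic cubes set $\bar\omega(Q)=\rho^r$.

**Proposition 4.1 (Observable certificate).** Let $\delta$ be one-sided, and let the constant $C_0$ be large enough.

(i) For interior $Q$, $\omega(Q)$ is the mean of a known statistic, bounded by $C$, of a uniform contract in $3Q$ and its outcome.

(ii) For interior $Q$, on each subcube of side $t\rho$ the function $U$ is within $C_0t^r\omega(Q)$ of a polynomial of degree at most $r$. On $3Q$ it is within $C\bar\omega(Q)$ of such a polynomial.

(iii) We have $\bar\omega(Q)\le C\rho^r$, and the sum of $\bar\omega(Q)$ over the dyadic cubes of side $\rho$ is at most $C\rho^{r+1-d}$.

The proof is in Appendix A.2.

### 4.2 Description of the algorithm

Put $D=\binom{d+r}{d}$ and

$$\beta=\frac dr\quad\text{(two-sided)},\qquad \beta=\max\Big\{\frac d{r+1},\frac{d-1}r\Big\}\quad\text{(one-sided)}.$$

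To *estimate a mean to accuracy* $\eta$ is to average $\lceil C\eta^{-2}\log T\rceil$ fresh samples. The constant $C_1$ is fixed in the proof below.

> **Algorithm 1: Certified Elimination**
>
> Start with $\hat U=0$ and with $\mathcal S$ a grid of mesh $1/T$ on the faces. For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge T^{-1/(2+\beta)}$, run the following phase.
>
> 1. **Partition.** Visit each face. A visit to a cube $Q$ of side $\rho$ has two steps.
>    - *Test, only if $\delta$ is one-sided and $Q$ is interior.* For $\eta=1,\frac12,\dots$, estimate the mean of $U$ on $3Q$ to accuracy $\eta$. Stop when $\eta=\epsilon$ or the estimate is below $\hat U-(C_1+2)\eta$. Then estimate $\omega(Q)$ to accuracy $\sqrt{\epsilon\eta}$, and add $\sqrt{\epsilon\eta}$ to obtain $\hat\omega(Q)$.
>    - *Accept or split.* Accept $Q$ if $C_0\rho^r\le\epsilon$, or if $C_0(\rho/\rho')^r\hat\omega(Q')\le\epsilon$ for some cube $Q'\supseteq Q$ of side $\rho'$ tested in this phase. Otherwise visit the dyadic children of $Q$ that meet $\mathcal S$.
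> 2. **Estimate.** In each accepted $Q$, choose at most $D$ points of $\mathcal S\cap Q$ whose monomial vectors of degree at most $r$ express those of all points of $\mathcal S\cap Q$ with coefficients in $[-1,1]$. A basis of maximal volume does this [19]. Estimate $U$ at these points to accuracy $\epsilon$, and extend the estimates to $\mathcal S\cap Q$ using those coefficients.
> 3. **Eliminate.** Let $\hat U$ be the largest estimate. Delete from $\mathcal S$ every point whose estimate is below $\hat U-6D\epsilon$.
>
> After the last phase, post any point of $\mathcal S$. Stop as soon as $T$ rounds have been played.

### 4.3 Regret bound

The lower bounds use $v=(1,\dots,1,0)$ and the coordinates $z_i=x_i-x_m$, so that $z\in Z=[-1,1]^d$. We regard potentials as functions $z\mapsto V(z,0)$, modulo constants. Then $\nabla V(z)$ lists the probabilities of the first $d$ outcomes, and

$$U(x)=\mathcal LV(z)-x_m,\qquad \mathcal LV(z):=\langle\mathbf 1-z,\nabla V(z)\rangle. \tag{4}$$

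Every point of $Z_0=[0,\frac12]^d$ is attained with $x_m=0$. Call a smooth function $F$ *flat* if $\mathcal LF$ is constant on $Z_0$ and no larger elsewhere in $Z$.

Our constructions forbid some actions by giving them infinite cost. Large finite costs change the outcome law uniformly by an arbitrarily small amount, so this does not affect the minimax regret at any fixed horizon.

**Proposition 4.2 (Realizable bumps).** Let $g<\infty$, and fix a smooth $\Psi$ supported in the unit ball with $\Psi(0)=1$. There are a flat potential $V^0$ and $c>0$ such that

$$V^0(z)+c\,h^{s+1}\Psi\big((z-z_0)/h\big)$$

is the potential of a population for all $z_0\in Z$ and $0<h\le1$. The outcome probabilities of these populations and of $V^0$ are bounded below by a positive constant.

The proof is in Appendix A.3.

**Theorem 4.3 (Minimax regret).** If $g<\infty$, then for all large $T$,

$$c\,T^{\frac{s+d}{2s+d}}\ \le\ R_T^\star(\delta)\ \le\ \tilde O\Big(T^{\frac{1+\beta}{2+\beta}}\Big).$$

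In particular, if $\delta$ is two-sided, or if $m\le g$, then

$$R_T^\star(\delta)=\tilde\Theta\Big(T^{\frac{s+m-1}{2s+m-1}}\Big).$$

If $g=\infty$, then $R_T^\star(\delta)\le T^{1/2+o(1)}$.

*Proof. Lower bound.* Place $N\asymp h^{-d}$ disjoint balls of radius $h$ in $Z_0$, and take the bump of Proposition 4.2 in each. The testing bound of Lemma A.1 applies with $\epsilon=h^s$, $\eta=0$ and $h=cT^{-1/(2s+d)}$. It gives regret at least $cTh^s$.

*Correctness of the algorithm.* At most $T$ estimates are completed. By Hoeffding's inequality they are all accurate except with probability $1/T$, and the exceptional event contributes $O(1)$ to the regret. We bound the expected cost of each batch of samples given that all earlier estimates were accurate.

Call $U^\star-U(x)$ the *gap* of $x$. We claim that at the start of phase $\epsilon$, the set $\mathcal S$ contains a best grid point, all its points have gap at most $C_1\epsilon$, and $|\hat U-U^\star|\le C_1\epsilon$. This holds initially if $C_1\ge2$.

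On every accepted cube, $U$ is within $\epsilon$ of a polynomial of degree at most $r$. Step 2 therefore has error at most $\epsilon+2D\epsilon\le3D\epsilon$. So a best grid point survives, and every survivor is within $12D\epsilon$ of it in utility. Its own gap is $O(1/T)$ because $U$ is Lipschitz. The claim thus passes to the next phase for a large constant $C_1$.

*Cost of a visit.* Step 2 costs $\tilde O(1/\epsilon)$ regret per accepted cube. For an interior cube, let $\Gamma(Q)$ be the larger of $\epsilon$ and the mean gap on $3Q$. The stopping rule of the test gives $\eta\le\Gamma(Q)\le C\eta$. The test therefore costs

$$\tilde O\big(\Gamma(Q)(\eta^{-2}+(\epsilon\eta)^{-1})\big)=\tilde O(1/\epsilon),$$

and it returns

$$\omega(Q)\le\hat\omega(Q)\le\bar\omega(Q)+2\sqrt{\epsilon\Gamma(Q)}. \tag{5}$$

*Number of visits.* We show that a phase visits $\tilde O(\epsilon^{-\beta})$ cubes. Every visited cube has $\rho^r\ge c\epsilon$. This settles the two-sided case, and shows that only $O(\log T)$ scales occur.

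Suppose that $\delta$ is one-sided. By Proposition 4.1(iii), at most $C\min\{\rho^{-d},\rho^{r+1-d}/y\}$ cubes of side $\rho$ have $\bar\omega\ge y$, and there are none unless $\rho^r\ge cy$. If $d\le r+1$, the minimum is at most $y^{-d/(r+1)}$. If $d>r+1$, its second term is at most $Cy^{-(d-1)/r}$. Summing over the scales that occur,

$$\#\{Q:\bar\omega(Q)\ge y\}=\tilde O(y^{-\beta}). \tag{6}$$

Call $Q$ *calm* if it is interior and $\bar\omega(Q)\le\sqrt{\epsilon\Gamma(Q)}$. Visited cubes that are not calm have $\bar\omega\ge c\epsilon$, so (6) bounds their number. Every other visited cube lies in a maximal calm visited cube $Q$. Fix such a $Q$, of side $\rho$, and put

$$B=\sqrt{\Gamma(Q)/\epsilon},\qquad B'=\min\{B,\rho^r/\epsilon\}\ge c.$$

The parent $Q^+$ of $Q$ satisfies

$$\bar\omega(Q^+)\ge c\,\epsilon B'. \tag{7}$$

If $Q^+$ is not interior, this is immediate. Otherwise it follows because $Q^+$ is not calm and $3Q\subset3Q^+$ gives $\Gamma(Q^+)\ge2^{-d}\Gamma(Q)$.

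By (5), $\hat\omega(Q)\le3\epsilon B$. The two acceptance rules then imply that a visited subcube of side $t\rho$ has $t^r\ge c/B'$. We claim that there are only $O(t^{1-d})$ such subcubes. This is trivial if $B$ is bounded by a constant, so assume that $B$ is large.

By Proposition 4.1(ii), the gap on $3Q$ is within $C\epsilon B$ of a polynomial $P$ of degree at most $r$. Hence $\max_{3Q}|P|\ge\epsilon B^2/2$, while $\mathcal S\cap Q$ lies in $E=\{z\in3Q:|P(z)|\le C\epsilon B\}$. We use two classical facts.

- The set where $|P|\le\theta\max_{3Q}|P|$ occupies at most a fraction $C\theta^{1/r}$ of $3Q$ [24].
- The $t$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(t)$ in the unit cube [25].

By the first fact, $O(B^{-1/r}t^{-d})=O(t^{1-d})$ subcubes lie inside $E$. Any other subcube that meets $E$ meets one of the level sets $P=\pm C\epsilon B$. By the second fact, there are $O(t^{1-d})$ of those. This proves the claim.

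Thus $Q$ contains $\tilde O(B'^{(d-1)/r})$ visited cubes. Group the maximal calm cubes by the dyadic size of $B'$. By (6), (7) and $\beta\ge(d-1)/r$, each of the $O(\log T)$ groups contributes

$$\tilde O\big((\epsilon B')^{-\beta}B'^{(d-1)/r}\big)=\tilde O(\epsilon^{-\beta}).$$

*Summation.* Phase $\epsilon$ costs $\tilde O(\epsilon^{-1-\beta})$, and each round after the last phase costs $O(T^{-1/(2+\beta)})$. Summing gives the upper bound. We have $\beta=d/s$ when $\delta$ is two-sided or $d\le r+1$, and the latter condition is $m\le g$. If $g=\infty$, Theorem 3.1(i) lets us run the two-sided algorithm with any fixed $r$. ∎

Consequently, regret $T^{1/2+o(1)}$ is achievable if and only if the embedded actions are affinely independent. This requires $k\ge n-1$.

**Example 4.4 (Two outcomes).** For $m=2$, Theorem 4.3 gives the following rates up to logarithms.

| Embedded actions | $g$ | $s$ | Regret |
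|---|---|---|---|
| $n\ge3$ points on a line | 3 | 1 | $T^{2/3}$ |
| $n\ge5$ points in the plane, no three collinear, not in convex position | 4 | 2 | $T^{3/5}$ |
| $n\ge4$ vertices of a convex polygon | 4 | 3 | $T^{4/7}$ |
| $n\ge5$ points in $\mathbb R^3$, no four coplanar | 5 | 3 | $T^{4/7}$ |

In the second row, some point lies inside a triangle of others, and any five points contain a convex quadrilateral. Both parities therefore occur.

In general, $n\ge k+2$ forces $g\le k+2$, and hence $s\le2\lfloor k/2\rfloor+1$. Points on the moment curve $(t,t^2,\dots,t^k)$ attain this index, since their circuits have size $k+2$ and alternating signs. So for $m=2$ and $n\ge k+2$, the best achievable exponent improves only when $k$ reaches an even number.

## 5. Application: A Single Agent with a Scalar Shock

The lower bound above mixes a continuum of types. We now return to the setting of [1], with one type and equally spaced scalar embedding values. Number the actions $0,\dots,n-1$. A shock of standard deviation $\sigma$ then corresponds to $\delta(j)=\sigma j/n$.

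**Theorem 5.1 (Scalar shock).** For all $m\ge2$, $\sigma>0$ and $\alpha<m/(m+1)$, there is $n_0$ with the following property. For each fixed $n\ge n_0$, the minimax regret over single agents is $\Omega(T^\alpha)$.

By the bounds of [5, 6] recalled in Section 2.1, the shock therefore strictly increases the minimax exponent for large fixed $n$, both when $m=2$ and when $m\ge5$.

*Proof.* We build an agent who decides separately on several tasks. We then hide an extra action at a point where $d+1$ of these decisions are tied, and arrange that the location of this point cannot be inferred. Fix an even $J\ge2$. Constants may depend on $J$, $n$ and $\sigma$, but not on $T$.

*Step 1: Tasks.* Given slopes $\xi_l\in(0,\infty)^d$, offsets $\tau_l$ and a number $A>0$, put

$$Y_l(z,w)=\frac{2^l\sigma}{n}\Big(w-A+\frac{\langle\xi_l,z\rangle+\tau_l}{A}\Big),\qquad l=1,\dots,L.$$

For each $S\subseteq\{1,\dots,L\}$, give action number $\sum_{l\in S}2^l$ the utility $x_m+\sum_{l\in S}Y_l$. Forbid the other actions. The coefficient of $w$ is the prescribed embedding. For large $n$, the coefficients of $z$ are nonnegative with sum at most $1/2$, so they define outcome distributions. By (10) in Appendix A.1, the potential is

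$$\sum_l\mathbb E(Y_l)_+=\gamma\sum_l2^lE_A(\langle\xi_l,z\rangle+\tau_l), \tag{8}$$

where $\gamma>0$ and $E_A\to\exp$ as $A\to\infty$. For bounded offsets, all outcome probabilities are bounded below.

*Step 2: A nearly flat maximum.* Let $z^*=\frac14\mathbf 1$. The operator $\mathcal L$ multiplies a homogeneous polynomial of degree $j$ in $\mathbf 1-z$ by $-j$. Modulo constants, every polynomial therefore lies in its range. Choose a polynomial $W_0$ with $\mathcal LW_0=\text{const}-|z-z^*|^J$.

Exponentials with positive slopes span a dense subspace of $C^{J+1}(Z)$, as shown in the proof of Lemma A.2. So we can choose finitely many of them, $f_1,f_2,\dots$, such that the vectors of derivatives of $\mathcal Lf_i$ at $z^*$ of orders $1,\dots,J-1$ form a basis.

Fix a small $\varepsilon>0$. Lemma A.2 gives a flat $F$ and a positive exponential sum $E$ such that $E+\sum_if_i$ is within $\varepsilon$ of $F+W_0$ in $C^{J+1}(Z)$. Introduce three groups of tasks.

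- One task for each term of $E$, with $2^le^{\tau_l}$ equal to its coefficient.
- One task for each $f_i$, with $2^le^{\tau_l}=1+a_i$ and $|a_i|\le1/2$.
- For affinely independent slopes $\zeta_0,\dots,\zeta_d\in(0,\infty)^d$, tasks labeled $(i,j)$ with $0\le i\le d$ and $0\le j<J$. Task $(i,j)$ has slope $\zeta_i$ and offset $-\tau_*-\langle\zeta_i,z^*\rangle+\rho t_{ij}$, where $0<\rho\le1$ and initially $t_{ij}=j$.

Give task $(0,0)$ the number $l=1$. Choose $\tau_*$ large, then $A$ large, and then $n_0$ large. By (8), the potential $V^0$ satisfies

$$V^0/\gamma=F+W_0+\sum_ia_if_i+H_a,\qquad\|H_a\|_{C^{J+1}}\le3\varepsilon,$$

uniformly in $a$ and $\rho$, with $H_a$ continuous in $a$.

By Brouwer's theorem, there is $a=O(\varepsilon)$ for which the derivatives of $\mathcal L(\sum_ia_if_i+H_a)$ of orders $1,\dots,J-1$ vanish at $z^*$. This function then differs from its value at $z^*$ by $O(\varepsilon)|z-z^*|^J$. The implied constants here depend only on $d$, $J$ and the $f_i$. For small $\varepsilon$, it follows that $z^*$ maximizes $\mathcal LV^0$ on $Z$ and that

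$$\mathcal LV^0(z)\ge\mathcal LV^0(z^*)-C|z-z^*|^J\qquad(z\in Z_0). \tag{9}$$

*Step 3: Moving the tie.* Let $|z_0-z^*|\le c\rho$, and reset $t_{i0}=-\langle\zeta_i,z_0-z^*\rangle/\rho$. The $d+1$ forms $Y_{i0}$ now vanish at $(z_0,w_0)$, where $w_0=A+\tau_*/A$. Their linear parts are independent.

For each $i$, adjust $t_{i1},\dots,t_{i,J-1}$ so that the moments $\sum_j2^{l(i,j)}t_{ij}^q$, for $1\le q<J$, keep their initial values. The Jacobian is a rescaled Vandermonde matrix on the nodes $1,\dots,J-1$. The implicit function theorem therefore permits this for a small $c$ independent of $\rho$. Taylor expansion of (8) in the offsets shows that the potential changes by $O(\rho^J)$ in $C^1(Z)$.

*Step 4: The hidden action.* Let $S_0$ be the set of tasks with $Y_l(z_0,w_0)>0$. Allow one more action, with utility $x_m+Y_*$, where

$$Y_*=h+\tfrac12\sum_{i=0}^dY_{i0}+\sum_{l\in S_0}Y_l.$$

Its coefficient of $w$ corresponds to an odd action number below $2^{L+1}$, which was unused. The agent's optimal utility increases by

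$$G=\Big(Y_*-\sum_l(Y_l)_+\Big)_+\le\Big(h-\tfrac12\sum_i|Y_{i0}|\Big)_+.$$

The function $G$ is Lipschitz uniformly in $h$. It equals $h$ at $(z_0,w_0)$ and vanishes outside an $O(h)$-neighborhood of that point. Hence $b=\mathbb E_wG$ is supported within $O(h)$ of $z_0$, with $b(z_0)\ge ch^2$ and $|\nabla b|\le Ch$.

Finally, take $\rho=cT^{-1/(2J)}$ and $h=c(\rho^d/T)^{1/(d+2)}$. Since $J\ge2$, we have $\rho^J=o(h)$ and $h=o(\rho)$. There are $N\asymp(\rho/h)^d$ choices of $z_0$ whose bumps lie in disjoint balls. By (9), Lemma A.1 applies with $\epsilon=h$ and $\eta=C\rho^J$. The regret is at least

$$cTh\ge c\,T^{\frac m{m+1}-\frac1{2J}}.$$

Taking $J$ large proves the theorem. ∎

## 6. Limitations and Future Work

*One-sided embeddings with many outcomes.* For $m>g$, we have not determined the exponent of one-sided embeddings. Theorem 4.3 does show that it is strictly smaller than the exponent of a two-sided embedding of the same girth.

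*Single agents.* Theorem 5.1 identifies the exponent only in the limit of many actions, and only for the scalar embedding. The single-agent exponent for a given $n$ remains open.

*Constants.* Our results concern the dependence on $T$. The lower bounds use Gaussian tails and unrestricted real costs, and their constants may be very small. We have not optimized the logarithms.

## Appendix A. Technical Proofs

### A.1 Auxiliary lemmas

We use the coordinates of (4). For a standard scalar Gaussian $w$ with density $\varphi$, the substitution $w=A-y/A$ gives

$$\mathbb E\Big(w-A+\frac tA\Big)_+=\frac{\varphi(A)}{A^2}E_A(t),\qquad E_A(t)=\int_{-\infty}^t(t-y)\,e^{y-y^2/(2A^2)}\,dy. \tag{10}$$

As $A\to\infty$, $E_A$ converges to $\exp$ locally uniformly, together with all its derivatives.

**Lemma A.1 (Hidden bump).** Let $O_1,\dots,O_N\subset Z_0$, with $N\ge4$, be disjoint balls of radius at most $Ch$ and centers $z_j$. Let $V^0$ and $V^j=V^0+b_j+e_j$ be potentials whose outcome probabilities are at least $c$. Suppose that:

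- $b_j\in C^1$ is supported in $O_j$, with $b_j(z_j)\ge c\epsilon h$ and $|\nabla b_j|\le C\epsilon$;
- $|\nabla e_j|\le\eta$ on $Z$, and $\mathcal LV^0\ge\max_Z\mathcal LV^0-\eta$ on $O_j$.

If $\eta/\epsilon$ and $T(\epsilon^2/N+\eta^2)$ are below a small constant, then every policy has regret $\Omega(T\epsilon)$ under some $V^j$.

*Proof.* The line $z(t)=z_j+t(\mathbf 1-z_j)$ leaves $O_j$ at a negative $t$ of size $O(h)$. By the mean value theorem, $\frac d{dt}b_j(z(t))\ge c\epsilon$ for some $t<0$. At that point $\mathcal Lb_j=(1-t)\frac d{dt}b_j\ge c\epsilon$. By (4), every contract with $z\notin O_j$ therefore has gap at least $c\epsilon-C\eta\ge c\epsilon/2$ under $V^j$.

Let $T_j$ count the rounds with $z\in O_j$, and choose $j$ with $\mathbb E_0T_j\le T/N$. Use the chain rule, and bound each one-round Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence between the two histories is then at most $CT(\epsilon^2/N+\eta^2)$. Pinsker's inequality gives $\mathbb E_jT_j\le T/2$. ∎

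**Lemma A.2 (Flat functions).** For every smooth $W$, integer $N$ and $\varepsilon>0$, there are a flat $F$ and a finite sum $E=\sum_la_le^{\langle\xi_l,z\rangle}$, with $a_l>0$ and $\xi_l\in(0,\infty)^d$, such that $\|E-F-W\|_{C^N(Z)}\le\varepsilon$.

*Proof.* Put $y=\mathbf 1-z\in[0,2]^d$ and $\Xi=[1,2]^d$, so that $\mathcal L=-\langle y,\nabla_y\rangle$. Define

$$F_\Lambda=\int_\Xi\int_0^\Lambda\big(e^{-t\langle\xi,y\rangle}-1\big)\frac{dt}t\,d\xi,\qquad H_\Lambda=\int_\Xi e^{-\Lambda\langle\xi,y\rangle}d\xi.$$

Then $\mathcal LF_\Lambda=1-H_\Lambda$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $|y|\le1/8$ and to $1$ for $|y|\ge1/4$. Put

$$G_\Lambda(y)=-\int_0^1(\chi H_\Lambda)(ty)\,\frac{dt}t.$$

We have $\mathcal L(F_\Lambda+G_\Lambda)=1-(1-\chi)H_\Lambda$, so $F_\Lambda+G_\Lambda$ is flat. Also, $G_\Lambda\to0$ in $C^N$ as $\Lambda\to\infty$, because $H_\Lambda$ and its derivatives decay exponentially on the support of $\chi$.

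The functions $e^{-\langle\xi,y\rangle}$ with $\xi\in\Xi$ span a dense subspace of $C^N$. Indeed, differentiating in $\xi$ shows that the closed span contains every polynomial multiple of one exponential. Replacing point masses by narrow densities, we can therefore approximate $W$ within $\varepsilon/3$ by

$$W'=\int_\Xi\int_{1/2}^1\phi(t,\xi)\,e^{-t\langle\xi,y\rangle}\frac{dt}t\,d\xi$$

with $\phi$ bounded. Fix $M>\|\phi\|_\infty$, and then $\Lambda\ge1$ with $M\|G_\Lambda\|_{C^N}\le\varepsilon/3$.

The function $MF_\Lambda+W'$ has a positive mixing density. Discarding very small $t$ and taking Riemann sums, we approximate it within $\varepsilon/3$ by a positive exponential sum $E$ plus a constant. Take $F=M(F_\Lambda+G_\Lambda)$ minus that constant. ∎

### A.2 Proof of Proposition 4.1

*Part (i).* The contribution of $M|z|^g$ is known and bounded. For the rest, integrate by parts:

$$\int\chi_Q\,\Delta^{g/2}V=-\int\langle\nabla\Delta^{g/2-1}\chi_Q,\nabla V\rangle.$$

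The first factor on the right is $O(\rho^{-r-1})$ and is supported in $3Q$. The outcome indicators at $z$ have mean $\nabla V(z)$. This gives the required bounded statistic.

*Part (ii).* Work first at unit scale, with fixed nested cubes $Q_1\Subset Q_2\Subset Q_3$. By mollification we may assume that $W$ is smooth.

The form $e\mapsto\partial_e^gW(z)$ is nonnegative, and its spherical mean is a positive multiple of $\Delta^{g/2}W(z)$. Equivalence of norms on forms gives $|D^gW|\le C\Delta^{g/2}W$. By the Poincaré inequality, after subtracting a polynomial of degree less than $g$ we have $\|W\|_{L^1(Q_3)}\le C\mu(Q_3)$.

Since $g$ is even and $\partial_e^gW\ge0$,

$$\sum_{i=0}^g(-1)^i\binom gi W(z+ie)\ge0.$$

Place a given point at node $i=0$, and then at node $i=1$, and average over small $e$. This bounds its value from below and from above by the $L^1$ norm. Hence $\|W\|_{L^\infty(Q_2)}\le C\mu(Q_3)$.

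The derivative $\partial_e^{g-1}W$ is nondecreasing in direction $e$. It therefore lies between the backward and forward differences of order $g-1$ with step $e$. Polarization gives $|D^{g-1}W|\le C\mu(Q_3)$ on $Q_1$. Restoring the polynomial and rescaling, we obtain

$$\operatorname{osc}_QD^{r+1}W\le C\rho^{1-d}\mu(2Q),\qquad \operatorname{osc}_{3Q}D^{r+1}W\le C\rho^{1-d}\mu(5Q).$$

On the face $x_i=0$, we have $U=v_i+\sum_{j\ne i}(v_j-v_i-z_j)\partial_jV$. So the same bounds hold for $D^rU$, up to an additive $O(\rho)$. That term is absorbed because $\mu$ dominates Lebesgue measure. Taylor's theorem now gives (ii).

*Part (iii).* The derivatives $D^{g-1}W$ are bounded near the face. One integration by parts against a cutoff gives $\mu(5Q)\le C\rho^{d-1}$, and shows that $\mu$ has bounded total mass near the face. The cubes $5Q$ of one scale have bounded overlap, and only $O(\rho^{1-d})$ cubes of side $\rho$ fail to be interior. Both claims follow. ∎

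### A.3 Proof of Proposition 4.2

Let $\mathcal V$ be the set of potentials of populations. It is convex and contains $0$. Thus $t\mathcal V$ increases with $t$, and $t\mathcal V+t'\mathcal V=(t+t')\mathcal V$.

*Step 1: Ridge functions.* Take $\mathcal C$, $e$ and $K$ as in Theorem 3.1(iii). For small $\xi\in\mathbb R^d$, consider the following type. Each $a\in\mathcal C$ has probabilities $\frac1m\mathbf 1+e_a\xi$ for the first $d$ outcomes and cost $e_a\tau$, and all other actions are forbidden. Its potential is $K(\langle\xi,z\rangle-\tau)$ plus a fixed linear function.

Rescale $K$ so that $\kappa=\pm1$. Mixing over $\tau$ with a density $\phi\ge0$ shows that $(K*\phi)(\langle\xi,z\rangle)$, plus a linear function that does not depend on $\xi$, belongs to $C\|\phi\|_1\mathcal V$.

Fix an interval $I$ around $0$ with $|I|\,\|R\|_\infty\le1/8$. All densities below are supported in $I$. If $\|\psi^{(g)}\|_\infty\le1$, the equation

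$$\phi+\kappa R*\phi=2+\kappa\psi^{(g)}\quad\text{on }I$$

has a solution by contraction, and $0<\phi\le4$. For this solution, $K*\phi-\psi$ is a polynomial of degree exactly $g$ on $I$.

In the two-sided case, Theorem 3.1(iii) supplies functions $K_\pm$ with $K_\pm^{(g)}=\pm\mathfrak d+R_\pm$. For odd $g$ we use the directions $\pm e$, and for even $g$ we use circuits of opposite parity. Shrink $I$ so that the bound above holds for both $R_\pm$. If $\|\psi^{(g)}\|_1\le1$, the equation

$$\phi=\psi^{(g)}-R_+*\phi^+-R_-*\phi^-\quad\text{on }I$$

has a solution with $\|\phi\|_1\le2$, by contraction in $L^1(I)$. Here $\phi^\pm$ are the positive and negative parts. For this solution, $K_+*\phi^++K_-*\phi^--\psi$ is a polynomial of degree less than $g$ on $I$. In both cases the solution depends continuously on $\psi^{(g)}$.

*Step 2: Polynomials.* Taking $\psi=0$ in the first equation gives a polynomial $P$ of degree exactly $g$. The functions $P(\langle\xi,z\rangle+\tau)$, plus one fixed linear function, lie in $C\mathcal V$ for all small $(\xi,\tau)$. Their derivatives of order $g$ in $(\xi,\tau)$ include nonzero multiples of every monomial $z^\alpha$ with $|\alpha|\le g$. So their convex hull has nonempty interior among the polynomials of degree at most $g$. After scaling, for any bounded set $\mathcal P$ of such polynomials there are $M$ and a polynomial $P_0$ with $P_0+\mathcal P\subset M\mathcal V$.

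*Step 3: General functions.* Let $\mathcal B$ consist of the functions

$$W(z)=\int_{S^{d-1}}\psi_\theta(\langle\theta,z\rangle)\,d\theta$$

with $|W|\le1$ on $Z$ and $\sup_\theta\|\psi_\theta^{(g)}\|_\infty\le1$. In the two-sided case, also admit those for which the last norm is replaced by the $L^1$ norm.

Apply Step 1 to each profile, with $\xi$ a small fixed multiple of $\theta$, and integrate over $\theta$. This gives $W+P_W\in C\mathcal V$ for a polynomial $P_W$ of degree at most $g$. Both $W$ and the elements of $C\mathcal V$ have bounded oscillation, so $P_W$ is bounded modulo constants. Step 2 now gives a polynomial $P_0$ with

$$P_0+\mathcal B\subset M\mathcal V. \tag{11}$$

For compactly supported $W$, Fourier inversion in polar coordinates gives the profiles

$$\psi_\theta(t)=c_d\int_{\mathbb R}\widehat W(y\theta)\,|y|^{d-1}e^{iyt}\,dy.$$

Applying this to a compactly supported extension shows that $\mathcal B$ contains a ball around zero in $C^N(Z)$, for $N=g+d+1$.

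For $W=\Psi$, the function $y^g|y|^{d-1}\widehat\Psi(y\theta)$ has two integrable derivatives. Therefore $|\psi_\theta^{(g)}(t)|\le C/(1+t^2)$. For the scaled bump $h^{s+1}\Psi((z-z_0)/h)$, the $g$-th derivatives of the profiles have supremum norm $O(h^{s+1-g})$ and $L^1$ norm $O(h^{s+2-g})$. The first is bounded when $s=g-1$, and the second when $s=g-2$. So a fixed multiple of the bump lies in $\mathcal B$.

*Step 4: A flat center.* Apply Lemma A.2 to $W=-2P_0$. It gives a flat $F$ as close as we wish to $E+2P_0$ in $C^N(Z)$.

Choose two actions whose embeddings are at distance $\sigma>0$, and forbid the others. Let the first be free and yield outcome $m$. Let the second cost $\sigma A$ and have probabilities $\sigma\xi/A$ for the first $d$ outcomes. By (10), the potential is a positive multiple of $E_A(\langle\xi,z\rangle)$. Hence $E$ can be approximated in $C^N(Z)$ by some $E'\in M'\mathcal V$.

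We may therefore write $F=E'+2P_0+H$ with $H\in\mathcal B$. By (11), for every $W\in\mathcal B$,

$$F+W=E'+(P_0+H)+(P_0+W)\in M''\mathcal V,\qquad M''=M'+2M.$$

Set $V^0=F/M''$. By convexity, $V^0+W/(2M'')$ is a potential, and it remains one after adding any sufficiently small linear function. Its gradient thus stays a fixed distance from the boundary of the probability simplex. Taking $W$ to be zero or the scaled bump completes the proof. ∎
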